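# The Price of State-of-Energy Balancing in a Flywheel Energy Storage Matrix System with Unequal Friction and No Power Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much operating range a flywheel energy storage matrix system gives up by balancing its states-of-energy. We use the model of Liu, Gao, Guo and Cai, which has unequal viscous friction and no power limits. Suppose a reference can be served, with full foresight, inside a common state-of-energy window, starting from its centre. We ask by what factor a given class of dispatch laws must widen the window about its centre. Over all systems and all such references, the worst-case factor is exactly $3$ for balanced dispatch, $(3+\sqrt5)/2$ for the best linear causal dispatch, and $2$ for the best causal dispatch. The first and last factors are also found in closed form for every system. The bound for balancing holds for every controller that achieves power tracking and balancing asymptotically, even on finite sums of sinusoids. An optimal causal law is built from one common trajectory and a weighted median of the friction rates. For references from a linear generator without exponentially growing modes, a distributed version meets the same bound asymptotically, up to any prescribed margin, over a jointly connected network.

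## 1. Introduction

A flywheel energy storage matrix system (FESMS) combines several flywheels to absorb the power fluctuations of a wind farm or a microgrid (Cao et al., 2016). Each rotor has a limited speed range, so its state-of-energy (SOE) must stay in a window. The control of a FESMS is commonly given two objectives: the total power should follow a reference, and the SOEs should agree. Liu et al. (2020) showed that the two are compatible under unequal friction, by exhibiting a common SOE trajectory. They also designed a distributed law that reaches this trajectory over a jointly connected network.

Balancing is imposed to preserve the capacity of the system. With unequal friction, however, the loss depends on where the energy is kept. An unbalanced dispatch can preserve energy before a deficit and shed it before a surplus. This raises the question of how much can be gained by leaving the common SOE trajectory.

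The related work follows two lines. The first concerns dispatch without foresight. Evans et al. (2018) gave a greedy law that minimises unserved energy. Madjidian et al. (2016) and Angeli et al. (2022) showed, for deferrable loads and partially available batteries, that different continuations of a reference can require incompatible allocations. Li et al. (2019) defined a price of causality and computed it for a class of batteries. Elsaadany and Almassalkhi (2026) derived SOE buffers for priority dispatch. The batteries in the last two works have no self-discharge.

The second line approximates the set of feasible references of leaky units. The closest work is Hao et al. (2015), on thermal loads, whose dynamics have the same form as the SOE dynamics. It gives an outer battery model, and an inner one realised by fixed power shares. Sanandaji et al. (2014) improved these models by tuning the dissipation rate and by clustering. Zhao et al. (2017) and Mukhi and Abate (2025) gave geometric approximations.

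In this paper, we compare the window that a dispatch law needs with the window that suffices under full foresight, in the manner of competitive analysis (Sleator & Tarjan, 1985). Windows are common to all flywheels and are widened about the starting SOE, and power is not limited. The contributions are as follows.

- Liu et al. (2020) did not consider the range of the common SOE trajectory. We find its exact factor for every system. The upper bound is an instance of the outer model of Hao et al. (2015). We show that no controller achieving the two objectives can do better, even on references from the command generator of Liu et al.
- Fixed power shares have an unbounded worst-case factor (Remark 2). We find the optimal causal factor for every system, and a law that attains it. This factor is always below $2$. Consequently, a causal law can improve on balancing by a factor arbitrarily close to $3/2$, but never by $3/2$.
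- We show that the worst-case factor of the best linear causal law, time-varying or not, is the square of the golden ratio. Thus the full improvement requires nonlinear control.

Section 2 fixes notation and Section 3 states the problem. Section 4 gives the lower bounds, the control laws and their analysis. Section 5 evaluates the formulas on examples, and Section 6 concludes.

## 2. Notation

$1_N$ is the vector of ones, and $a_+=\max\{a,0\}$. For a vector, $\|\cdot\|$ is the maximum norm. For a signal, it is the supremum of that norm over time. $\|\cdot\|_1$ is the $L^1$ norm, and $(g*u)(t)=\int_0^tg(t-s)u(s)\,ds$. Sums over $i$ run from $1$ to $N$. The golden ratio is $\chi=(1+\sqrt5)/2$, so that $\chi^2=1+\chi=2+1/\chi$.

## 3. System modeling and problem formulation

Flywheel $i$ has inertia $I_i$, friction coefficient $B_{vi}>0$ and maximum speed $\omega_{i\max}$. Put $c_i=I_i\omega_{i\max}^2/2$ and $b_i=2B_{vi}/I_i$. As derived in Liu et al. (2020), its SOE obeys

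$$\dot\phi_i=-b_i\phi_i-P_{i,out}/c_i,\tag{1}$$

where the output power $P_{i,out}$ is an unconstrained input. Let

$$P_{FESMS}=\sum_iP_{i,out},\qquad \beta_0=\frac1{\sum_ic_i},\qquad w_i=\beta_0c_i,\qquad \alpha_0=\sum_iw_ib_i .$$

In that paper the reference comes from a command generator

$$\dot\eta_0=S_0\eta_0,\qquad P_{REF}=C_0\eta_0,\tag{2}$$

and the dual objective control problem requires, in particular, that

$$P_{FESMS}-P_{REF}\to0,\qquad \phi_i-\phi_j\to0\quad\text{for all } i,j.\tag{3}$$

Fix a window $[m-d,m+d]$ with $d>0$, and define

$$x_i=\frac{\phi_i-m}{d},\qquad u=-\frac{\beta_0P_{REF}+\alpha_0m}{d},\qquad E(x)=\sum_iw_ix_i,\qquad L(x)=\sum_iw_ib_ix_i .$$

Here $E$ and $L$ measure stored energy and friction loss relative to the centre of the window. By (1), $P_{FESMS}=P_{REF}$ is equivalent to

$$\frac{d}{dt}E(x)+L(x)=u.\tag{4}$$

A *schedule* for a locally integrable $u$ on $[0,\infty)$ is a locally absolutely continuous solution of (4) that starts at $0$. The reference $u$ is *feasible* if it has a schedule $y$ with $\|y\|\le1$.

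A *dispatch law* assigns a schedule $x[u]$ to every $u$. It is *causal* if $x[u](t)$ depends only on the restriction of $u$ to $[0,t]$, and *linear* if $u\mapsto x[u]$ is linear. Its *window factor* is

$$\rho=\sup\{\|x[u]\|:\ u\text{ is feasible}\}.$$

Such a law serves every feasible reference inside $[m-\rho d,m+\rho d]$.

By (4), the only law that keeps all SOEs equal is

$$x=z1_N,\qquad \dot z=-\alpha_0z+u,\qquad z(0)=0.\tag{5}$$

Here $m+dz$ is the common SOE trajectory of Liu et al. (2020), started at $m$.

**Problem 1.** Let $\rho_{\rm bal}$ be the window factor of (5). Let $\rho_{\rm cau}$ and $\rho_{\rm lin}$ be the infima of the window factor over causal laws and over linear causal laws. Find $\rho_{\rm bal}$ and $\rho_{\rm cau}$ for each FESMS, and the suprema of all three over all FESMSs.

The network matters only for the distributed implementation. Node $0$ is the command generator, and $a_{ij}(t)>0$ means that node $i$ hears node $j$ at time $t$. Otherwise $a_{ij}(t)=0$.

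**Assumption 1.** The network switches among finitely many weighted digraphs with a positive dwell time. There is a subsequence of switching instants, with bounded gaps, such that node $0$ reaches every node in the union of the graphs between any two consecutive instants of the subsequence.

## 4. Main results

We first show which windows cannot be achieved. We then design laws that meet these bounds and analyse them.

### 4.1. Problem solvability

For $\lambda>0$, let

$$D_-(\lambda)=\sum_iw_i\Big(1-\frac{b_i}\lambda\Big)_+,\qquad D_+(\lambda)=\sum_iw_i\Big(\frac{b_i}\lambda-1\Big)_+,\qquad D=D_-+D_+ .$$

Let $\lambda_*\in\{b_1,\dots,b_N\}$ be a median of the rates $b_i$ with weights $w_ib_i$. That is, the rates below $\lambda_*$ carry at most half of the total weight, and so do the rates above it. Put

$$D_0=D(\alpha_0),\qquad D_*=D(\lambda_*).$$

**Lemma 1.** There is $s\in[-1,1]^N$ with $L(s)=0$ and $E(s)=D_*$. Moreover, $D_*=\min_\lambda D(\lambda)<1$ and $D_0\le2D_*$.

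*Proof:* Set $s_i=1$ if $b_i<\lambda_*$ and $s_i=-1$ if $b_i>\lambda_*$. Since $\lambda_*$ is a median, the other entries can be given a common value in $[-1,1]$ that makes $L(s)=0$. For every $\lambda>0$,

$$E(s)=E(s)-L(s)/\lambda=\sum_iw_i(1-b_i/\lambda)s_i\le D(\lambda),$$

with equality at $\lambda_*$. Since $s\ne1_N$, we have $E(s)<1$. Finally, $D_-$ is nondecreasing, $D_+$ is nonincreasing, and both equal $D_0/2$ at $\alpha_0$. Hence $D\ge D_0/2$ everywhere. ∎

The extreme examples have two flywheels. For $0<\varepsilon<1/2$, let $\Sigma_\varepsilon$ be the system with

$$w_1=1-\varepsilon,\qquad w_2=\varepsilon,\qquad w_1b_1=\varepsilon,\qquad w_2b_2=1-\varepsilon .$$

It has $\alpha_0=1$, $\lambda_*=b_2$, and

$$D_0=2-4\varepsilon,\qquad D_*=\frac{1-2\varepsilon}{1-\varepsilon}.\tag{6}$$

**Theorem 1.** Every FESMS has $\rho_{\rm bal}=1+D_0$. Moreover, for each $\delta>0$ there is a feasible reference, generated by (2) with $S_0$ skew-symmetric, such that every trajectory of (1) satisfying (3), from any initial state, has

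$$\limsup_{t\to\infty}\phi_i(t)\ge m+(1+D_0-\delta)d\quad\text{for all } i.$$

*Proof:* Let $y$ be a schedule for $u$, and let $z$ solve (5). Then

$$\frac{d}{dt}\big(z-E(y)\big)=-\alpha_0\big(z-E(y)\big)+L(y)-\alpha_0E(y),$$

and therefore

$$z(t)=E(y(t))+\int_0^te^{-\alpha_0(t-\tau)}\sum_iw_i(b_i-\alpha_0)y_i(\tau)\,d\tau.\tag{7}$$

This gives $\|z\|\le(1+D_0)\|y\|$, which is the estimate of Hao et al. (2015).

Conversely, take $T>3h>0$ and a continuous, piecewise linear, $T$-periodic $y$ with $\|y\|\le1$ such that

$$y(0)=0,\qquad y_i=\operatorname{sign}(b_i-\alpha_0)\ \text{ on }[h,T-2h],\qquad y(T-h)=1_N .$$

At each time $t=kT-h$, $k\ge1$, the right side of (7) is at least

$$1+D_0\big(2e^{-\alpha_0h}-2e^{-\alpha_0(T-2h)}-1\big).$$

This exceeds $1+D_0-\delta/2$ when $h$ is small and $T$ is large.

Choose a vector trigonometric polynomial $q$ with $\|q-y\|\le\nu$, and replace $y$ by $(q-q(0))/(1+2\nu)$. The new $y$ starts at $0$, has norm at most $1$, and is within $4\nu$ of the old one. Define $u$ from it by (4). For small $\nu$, (7) gives $z(kT-h)\ge1+D_0-\delta$ for all $k\geq1$. The reference is feasible and is a trigonometric polynomial, so it is generated by (2) with $S_0$ skew-symmetric.

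Finally, let a trajectory $x$ satisfy (3). Then $x_i-E(x)\to0$, so $L(x)-\alpha_0E(x)\to0$. Hence $\frac{d}{dt}E(x)=-\alpha_0E(x)+u+o(1)$. It follows that $E(x)-z\to0$, and so $x_i-z\to0$. ∎

**Remark 1.** Take $m=1/2$. If a reference is feasible in the middle third $[1/3,2/3]$, then the common SOE trajectory stays in $(0,1)$, because $D_0<2$. No wider centred window has this property for all systems. Indeed, if $d>1/6$, choose $\varepsilon$ with $(3-4\varepsilon)d>1/2$. On some feasible periodic reference, every solution of the dual objective control problem for $\Sigma_\varepsilon$ then exceeds the maximum rotor speeds at arbitrarily late times. No change of gains, observer or network prevents this.

**Remark 2.** Fixed power shares do much worse than balancing. Suppose $w_i(\dot x_i+b_ix_i)=k_iu$ on $\Sigma_\varepsilon$, with $k_1+k_2=1$. Let $u$ be generated by a schedule that moves quickly from $0$ to $1_2$ and stays there. Then $x_2$ comes arbitrarily close to $k_2/\varepsilon$, and $x_1\to k_1/\varepsilon$. The window factor is therefore at least $1/(2\varepsilon)$.

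**Lemma 2.** Every FESMS has $\rho_{\rm cau}\ge1+D_*$.

*Proof:* Take $s$ from Lemma 1 and $T>0$. Let $\dot\zeta=-\alpha_0\zeta-D_*/T$ with $\zeta(0)=0$, so that $|\zeta|\le\nu:=D_*/(\alpha_0T)$. On $[0,T]$, put

$$y(t)=\frac{(t/T)s+\zeta(t)1_N}{1+\nu}.$$

On this interval $\|y\|\le1$ and $\frac{d}{dt}E(y)+L(y)=0$. Also $E(y(T))\ge(D_*-\nu)/(1+\nu)$. Continue $y$ linearly to $-1_N$ on $[T,T+h]$, and keep it constant afterwards. Define $u$ from $y$ by (4). Both $u$ and $-u$ are feasible, both vanish on $[0,T]$, and

$$-\int_T^{T+h}u\ \ge\ 1+E(y(T))-\alpha_0h .$$

Consider a causal law with finite factor $\rho$, and let $v=x[-u]-x[u]$. Then $v(T)=0$ and $\|v\|\le2\rho$. Integrating (4) gives

$$2\rho\ \ge\ E(v(T+h))\ \ge\ 2\big(1+E(y(T))-\alpha_0h\big)-2\rho\alpha_0h .$$

Let $h\to0$ and then $T\to\infty$. ∎

**Lemma 3.** The system $\Sigma_\varepsilon$ has $\rho_{\rm lin}\ge(1-2\varepsilon)\chi^2$.

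*Proof:* Consider a linear causal law with finite factor $\rho$. Put

$$R=\frac{\rho}{1-2\varepsilon},\qquad \mathcal E_t(u)=E(x[u](t)),\qquad \mathcal L_t(u)=L(x[u](t)).$$

Suppose $u=\dot p+q$ on $[0,t]$, where $p$ is absolutely continuous, $p(0)=0$, and $q$ is bounded and measurable. We claim that, with norms taken on $[0,t]$,

$$|\mathcal E_t(u)|,\ |\mathcal L_t(u)|\ \le\ R\max\{\|p\|,\|q\|\}.\tag{8}$$

First let $q$ be smooth with $q(0)=0$. Extend $p$ and $q$ as constants after $t$, and solve $E(y)=p$, $L(y)=q$. This gives a schedule for $\dot p+q$ with $\|y\|\le\max\{\|p\|,\|q\|\}/(1-2\varepsilon)$. Causality and homogeneity then give (8). For general $q$, take smooth $q_n\to q$ in $L^1[0,t]$ with $q_n(0)=0$ and $\|q_n\|\le\|q\|$. Apply the first case to $q_n$ and $p_n=p+\int_0^{\cdot}(q-q_n)$, and let $n\to\infty$. Taking $q=0$ in (8) also shows that $|\mathcal E_t(u)|\le R\|u\|_1$.

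Next, let $F$ be Lipschitz with compact support in $\mathbb R$. Write $F^t(\tau)=F(\tau-t)$ and $\Theta(t)=\mathcal E_t(F^t)$. Then $\Theta$ is bounded, and by (4),

$$\Theta(t+h)-\Theta(t)=\mathcal E_{t+h}(F^{t+h}-F^t)+\int_t^{t+h}\big(F^t(\tau)-\mathcal L_\tau(F^t)\big)\,d\tau .$$

As $h\to0$, $(F^{t+h}-F^t)/h\to-\dot F^t$ in $L^1$. Since schedules are continuous, $\Theta$ is differentiable for $t>0$, and

$$\dot\Theta(t)=F(0)-\mathcal E_t(\dot F^t)-\mathcal L_t(F^t).\tag{9}$$

For $\tau\le0$, define the ramps $\sigma_a(\tau)=(1+\tau/a)_+$. Take $T=2/\chi$ and $H\ge2$. On $(-\infty,0]$, let

$$F=\chi^{-2}\sigma_H+T\sigma_T+2\sigma_{1/H},$$

and extend $F$ to a Lipschitz function with compact support. Since $\frac{d}{d\tau}\sigma_a^2=2\sigma_a/a$, on $(-\infty,0]$ we have

$$\dot F=\frac{d}{d\tau}\big[2\sigma_{1/H}-\sigma_H\big]+\big[T\dot\sigma_T+(1+\chi^{-2})\dot\sigma_H\big],$$

$$F=\frac{d}{d\tau}\big[\chi^{-2}(2\sigma_T^2-\sigma_H)+H^{-1}\sigma_{1/H}^2\big]+\big[\chi^{-2}(\sigma_H+\dot\sigma_H)\big].$$

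Note that $0\le\sigma_{1/H}\le\sigma_T\le\sigma_H\le1$. Thus the brackets in the first line are bounded in absolute value by $1+2/H$, and those in the second line by $\chi^{-2}+1/H$. For $t\ge H$, (8) and (9) give

$$\dot\Theta(t)\ge F(0)-R\,(1+\chi^{-2}+3/H).$$

The right side cannot be positive, because $\Theta$ is bounded. But

$$F(0)=(1+1/\chi)^2+1=\chi^2(1+\chi^{-2}).$$

Letting $H\to\infty$ yields $R\ge\chi^2$. ∎

**Remark 3.** Lemma 2 uses the familiar device of two references with a common past (see, e.g., Angeli et al., 2022). Sliding the test signal in Lemma 3 is in the spirit of the averaging of time-varying controllers by Shamma and Dahleh (1991). Both lemmas range over all feasible references. Unlike Theorem 1, they make no claim about a controller that can predict the reference from a known generator.

### 4.2. Control design

**A nonlinear law.** We keep one common trajectory, but let each flywheel follow its own function of it. Number the flywheels so that $b_1\ge\dots\ge b_N$ if $\lambda_*\ge\alpha_0$, and $b_1\le\dots\le b_N$ otherwise. Filling them one at a time in this order gives the path

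$$K_i(\xi)=\min\Big\{1,\ \frac1{w_i}\Big(\xi-\sum_{j<i}w_j\Big)_+\Big\},\qquad 0\le\xi\le1,$$

for which $E(K(\xi))=\xi$. The ratio $L(K(\xi))/\xi$ is the running mean of a monotone step function. It equals $b_1$ for small $\xi$, and moves continuously and monotonically to $\alpha_0$ at $\xi=1$. Since $\lambda_*$ lies between these values, there is $\xi_*\in(0,1]$ with $L(K(\xi_*))=\lambda_*\xi_*$.

Put $r=1+D_*$, and define an odd map $X:\mathbb R\to\mathbb R^N$ by

$$X(z)=\begin{cases}zK(\xi_*)/\xi_*,&0\le z\le r\xi_*,\\ rK(z/r),&r\xi_*\le z\le r,\\ z1_N,&z\ge r.\end{cases}$$

Each $X_i$ is continuous, piecewise linear and nondecreasing, and $E(X(z))=z$. Hence $\Gamma(z)=L(X(z))$ has all its slopes in $[\min_ib_i,\max_ib_i]$. The law

$$x=X(z),\qquad\dot z=-\Gamma(z)+u,\qquad z(0)=0\tag{10}$$

is causal and satisfies (4).

**Remark 4.** Under (10), no flywheel gains energy while another loses it. So, as under balancing, $\sum_i|P_{i,out}|$ is at most $|P_{REF}|$ plus twice the total friction loss, as long as the SOEs are nonnegative. The law does not rely on large transfers between flywheels.

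**A linear law.** If $D_0\le8/5$, we use (5). Otherwise, choose the time unit so that $\alpha_0=1$, and put

$$\theta_1=\sum_{b_i>1}w_i,\qquad\theta_2=\sum_{b_i\le1}w_ib_i,\qquad\theta=\theta_1+\theta_2=1-\frac{D_0}2\in\Big(0,\frac15\Big),$$

$$k=\frac\chi2-\frac\theta4,\qquad A=1+\theta(1-k),\qquad T=\frac{A}{(1-\theta^2)k}.$$

Define two kernels on $[0,\infty)$ by

$$f(t)=Ae^{-\theta t}(1-t/T)_+,\qquad g(t)=\begin{cases}ke^{-\theta t},&t\le T,\\ ke^{-\theta T}e^{-(t-T)/\theta},&t\ge T.\end{cases}$$

The law is

$$x_i=g_i*u,\qquad g_i=\frac1{1+\theta}\begin{cases}(1+\theta_1)f+\theta_2g,&b_i\le1,\\ \theta_1f+(1+\theta_2)g,&b_i>1.\end{cases}\tag{11}$$

To verify (4), compute

$$G_E:=\sum_iw_ig_i=\frac{f+\theta g}{1+\theta},\qquad G_L:=\sum_iw_ib_ig_i=\frac{\theta f+g}{1+\theta}.$$

Both $-(\dot f+\theta f)$ and $\theta\dot g+g$ equal $(1-\theta^2)ke^{-\theta t}$ for $t<T$ and vanish for $t>T$. Hence $\dot G_E=-G_L$. Also $G_E(0)=1$. Therefore $\frac{d}{dt}(G_E*u)+G_L*u=u$.

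**A distributed law.** The corners of $X$ would cause power errors when flywheels cross them at slightly different times. We therefore fix $h>0$ and use the smoothed maps

$$X^h(z)=\frac1{2h}\int_{-h}^hX(z+\tau)\,d\tau,\qquad\Gamma^h(z)=L(X^h(z)).$$

Write each of $X_1,\dots,X_N,\Gamma$ as an affine function plus finitely many multiples of hinges $(z-z')_+$. Let the vector $\pi_0$ list these coefficients and breakpoints, together with $S_0,C_0,\alpha_0,\beta_0$. As in Liu et al. (2020), the global data are held by node $0$ only.

Flywheel $i$ knows its index, $b_i$, $c_i$ and the design constants. It keeps an estimate $\pi_i$ of $\pi_0$. From $\pi_i$ it reads $S_i,C_i,\alpha_i,\beta_i$, and it forms estimates $\hat X_i,\hat\Gamma_i$ of $X_i^h,\Gamma^h$ by the same smoothing. With gains $\mu,\kappa>0$, it runs

$$\begin{aligned}
\dot\pi_i&=\mu\sum_{j=0}^Na_{ij}(t)(\pi_j-\pi_i),\\
\dot\eta_i&=S_i\eta_i+\mu\sum_{j=0}^Na_{ij}(t)(\eta_j-\eta_i),\\
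\dot z_i&=-\hat\Gamma_i(z_i)-(\beta_iC_i\eta_i+\alpha_im)/d,\\
P_{i,out}&=-c_i\Big(d\,\hat X_i'(z_i)\dot z_i-\kappa\big(\phi_i-m-d\hat X_i(z_i)\big)+b_i\phi_i\Big).
\end{aligned}\tag{12}$$

The first two lines are the adaptive distributed observer used by Liu et al. (2020), with a longer parameter vector.

### 4.3. Performance and stability analysis

**Lemma 4.** Let $y\in[-1,1]^N$ and $z\in\mathbb R$.

(a) If $z-E(y)\ge D_*$, then $\Gamma(z)\ge L(y)$.

(b) If $z-E(y)\le-D_*$, then $\Gamma(z)\le L(y)$.

Consequently, (10) has window factor at most $1+D_*$.

*Proof:* Negating $z$ and $y$ exchanges (a) and (b), so it suffices to prove both for $z\ge0$. Put $x=X(z)$ and $v=x-y$. Then $E(v)=z-E(y)$ and $L(v)=\Gamma(z)-L(y)$.

If $z\ge r$, then all $v_i\ge0$. Thus (a) holds, and the premise of (b) forces $v=0$.

For $z<r$ and $\lambda>0$, define

$$Q_\lambda(v)=L(v)/\lambda-E(v)=\sum_iw_i(b_i/\lambda-1)v_i .$$

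Claim (a) follows if $Q_\lambda(v)\ge-D_*$ for some $\lambda$, and (b) follows if $Q_\lambda(v)\le D_*$ for some $\lambda$. Note that $|Q_{\lambda_*}(y)|\le D_*$. If $z\le r\xi_*$, then $Q_{\lambda_*}(x)=0$, which proves both claims.

Now let $r\xi_*<z<r$, and let $n$ be the last index with $x_n>0$. Then $x_i=r$ for $i<n$ and $x_i=0$ for $i>n$. Hence

$$v_i\ge0\quad(i<n),\qquad v_i\le1\quad(i>n).\tag{13}$$

If $\lambda_*\ge\alpha_0$, the rates are nonincreasing, so $b_n\le L(x)/E(x)\le\lambda_*$. Thus $Q_{\lambda_*}(x)\le0$ and $Q_{\lambda_*}(v)\le D_*$. Moreover, by (13),

$$Q_{b_n}(v)\ge-D_-(b_n)\ge-D_-(\lambda_*)\ge-D_* .$$

If $\lambda_*<\alpha_0$, the rates are nondecreasing, so $b_n\ge L(x)/E(x)\ge\lambda_*$. Thus $Q_{\lambda_*}(x)\ge0$ and $Q_{\lambda_*}(v)\ge-D_*$. Moreover, by (13),

$$Q_{b_n}(v)\le D_+(b_n)\le D_+(\lambda_*)\le D_* .$$

This proves (a) and (b).

Finally, let $y$ be a schedule for $u$ with $\|y\|\le1$, and let $z$ solve (10). The difference $z-E(y)$ starts at $0$ and has derivative $L(y)-\Gamma(z)$. By (a) and (b), it cannot leave $[-D_*,D_*]$. So $|z|\le r$. Since each $X_i$ is nondecreasing and $X_i(\pm r)=\pm r$, we get $\|X(z)\|\le r$. ∎

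**Lemma 5.** Every FESMS has $\rho_{\rm lin}\le\chi^2$.

*Proof:* If $D_0\le8/5$, then (5) has factor at most $2.6<\chi^2$. Otherwise we use (11). Each $g_i$ is a convex combination of $f$ and $g$, so it suffices to bound $f*u$ and $g*u$ for feasible $u$.

Let $G\in\{f,g\}$, and let $y$ be a schedule for $u$ with $\|y\|\le1$. Integration by parts gives

$$G*u=G(0)E(y)+\sum_iw_i(\dot G+b_iG)*y_i .$$

Split each kernel as

$$\dot G+b_iG=(1-b_i)_+\dot G+(b_i-1)_+G+\min\{1,b_i\}(\dot G+G).$$

The $w$-weighted sums of the three coefficients are $1-\theta$, $1-\theta$ and $\theta$. Hence

$$\|G*u\|\le G(0)+(1-\theta)\big(\|\dot G\|_1+\|G\|_1\big)+\theta\|\dot G+G\|_1.\tag{14}$$

Both kernels decrease to zero, so $\|\dot G\|_1=G(0)$. From $0<\theta<1/5$ we have

$$\tfrac34<k<\tfrac56,\qquad1<A\le1+\tfrac\theta4,\qquad T>\tfrac65 .$$

Consider $g$ first. Since $e^{-\theta t}\ge1-t/5$,

$$\|f\|_1\ge\int_0^{6/5}\Big(1-\frac t5\Big)\Big(1-\frac{5t}6\Big)dt=0.552>\frac12 .$$

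The identity $\int_0^\infty G_L=G_E(0)=1$ gives $\|g\|_1=1+\theta-\theta\|f\|_1\le1+\theta/2$. By (14) and the triangle inequality,

$$\|g*u\|\le2k+\|g\|_1\le\chi+1=\chi^2 .$$

For $f$, put $\nu=(1-\theta)T=A/((1+\theta)k)$, which lies in $[1,2]$. On $(0,T)$,

$$\dot f+f=\frac ATe^{-\theta t}\big(\nu(1-t/T)-1\big).$$

Therefore $\|\dot f+f\|_1\le A\int_0^1|\nu\tau-1|\,d\tau\le A/2$. The last step holds because the integral is convex in $\nu$ and equals $1/2$ at $\nu=1$ and at $\nu=2$. Also $\|f\|_1\le AT/2$. By (14),

$$\|f*u\|\le A\Big(2-\frac\theta2\Big)+\frac{A^2}{2(1+\theta)k}.$$

The first term is at most $2(1+\theta/4)(1-\theta/4)\le2$. For the second term,

$$A^2\le1+\frac\theta2+\frac{\theta^2}{16}\le1+\frac\theta\chi,\qquad 2(1+\theta)k=\chi+\theta\Big(\chi-\frac12-\frac\theta2\Big)\ge\chi+\theta .$$

So that term is at most $1/\chi$, and $\|f*u\|\le2+1/\chi=\chi^2$. ∎

**Theorem 2.** For every FESMS (1) with positive friction coefficients,

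$$\rho_{\rm bal}=1+\sum_iw_i\Big|1-\frac{b_i}{\alpha_0}\Big|,\qquad\rho_{\rm cau}=1+\min_{\lambda>0}\sum_iw_i\Big|1-\frac{b_i}\lambda\Big|,$$

and the law (10) attains $\rho_{\rm cau}$. Over all such systems,

$$\sup\rho_{\rm bal}=3,\qquad\sup\rho_{\rm lin}=\frac{3+\sqrt5}2,\qquad\sup\rho_{\rm cau}=2,\qquad\sup\frac{\rho_{\rm bal}}{\rho_{\rm cau}}=\frac32 .$$

All four suprema are approached by systems of two flywheels.

*Proof:* The two formulas follow from Theorem 1 and Lemmas 1, 2 and 4. By Lemma 1, $\rho_{\rm cau}<2$, $\rho_{\rm bal}<3$, and

$$\frac{\rho_{\rm bal}}{\rho_{\rm cau}}\le\frac{1+2D_*}{1+D_*}<\frac32 .$$

Lemma 5 bounds $\rho_{\rm lin}$. By (6) and Lemma 3, $\Sigma_\varepsilon$ approaches all four bounds as $\varepsilon\to0$. ∎

**Remark 5.** In our notation, $1+D(\lambda)$ is the capacity of the outer battery model of Hao et al. (2015) with dissipation rate $\lambda$. There it is a necessary condition on the reference. Theorem 2 shows that its minimum over $\lambda$ is exactly the window that each unit needs under optimal causal dispatch. That nonlinear control can beat linear control in peak-to-peak problems is known (Stoorvogel, 1995). Theorem 2 gives the two worst-case values for the present problem.

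For the distributed law we use a known result. Suppose Assumption 1 holds and no eigenvalue of $S_0$ has positive real part. Then, for any $\mu>0$ and any initial values, the first two lines of (12) give

$$\pi_i-\pi_0\to0,\qquad C_i\eta_i-P_{REF}\to0\qquad\text{exponentially.}\tag{15}$$

This is shown in the proof of Theorem 1 of Liu et al. (2020), from Corollary 4 of Su and Huang (2012) and Corollary 1 of Liu and Huang (2019).

**Theorem 3.** Suppose Assumption 1 holds, no eigenvalue of $S_0$ has positive real part, and the reference generated by (2) is feasible. Then, for any $h,\mu,\kappa>0$ and any initial states of the flywheels and their controllers, the law (12) gives $P_{FESMS}-P_{REF}\to0$ and

$$\limsup_{t\to\infty}|\phi_i(t)-m|\le(\rho_{\rm cau}+h)\,d\quad\text{for all } i.$$

*Proof:* Let $\dot z=-\Gamma^h(z)+u$ with $z(0)=0$, and put $\phi_i^*=m+dX_i^h(z)$. Since $E(X^h(z))=z$, (4) gives

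$$-\sum_ic_i(\dot\phi_i^*+b_i\phi_i^*)=P_{REF}.\tag{16}$$

Let $y$ be a schedule for $u$ with $\|y\|\le1$. We have $\Gamma(z-h)\le\Gamma^h(z)\le\Gamma(z+h)$. So parts (a) and (b) of Lemma 4 give $|z-E(y)|\le D_*+h$, and hence $|z|\le r+h$. Each $X_i^h$ is odd and nondecreasing, with $X_i^h(r+h)=r+h$. Therefore $|\phi_i^*-m|\le(r+h)d$.

A smoothed hinge has a bounded Lipschitz derivative. Thus, by (15), there are $M,\nu>0$ such that for all real $\zeta$ and all $t\ge0$,

$$|\hat\Gamma_i(\zeta)-\Gamma^h(\zeta)|+|\hat X_i(\zeta)-X_i^h(\zeta)|+|\hat X_i'(\zeta)-(X_i^h)'(\zeta)|\le Me^{-\nu t}(1+|\zeta|).\tag{17}$$

The signal $z$ is bounded, $P_{REF}$ grows at most polynomially, and $(\Gamma^h)'\ge\min_jb_j>0$. After enlarging $M$ and reducing $\nu$, we obtain

$$\frac{d}{dt}|z_i-z|\le\big(-\min_jb_j+Me^{-\nu t}\big)|z_i-z|+Me^{-\nu t}$$

almost everywhere. So $z_i-z$ decays exponentially, and then so does $\dot z_i-\dot z$.

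Since $\dot z$ grows at most polynomially and $(X_i^h)'$ is bounded and Lipschitz, (17) gives

$$m+d\hat X_i(z_i)-\phi_i^*\to0,\qquad d\,\hat X_i'(z_i)\dot z_i-\dot\phi_i^*\to0 .$$

Substituting (12) into (1) now yields

$$\frac{d}{dt}(\phi_i-\phi_i^*)=-\kappa(\phi_i-\phi_i^*)+o(1).$$

Hence $\phi_i-\phi_i^*$ and its derivative tend to zero. The window bound follows from the bound on $\phi_i^*$, and power tracking follows from (1) and (16). ∎

## 5. Numerical example

Consider the four flywheels in Table 1 of Liu et al. (2020). Their capacities are $(400,288,405,936)$ kJ, and their friction rates are approximately $(2.500,2.111,2.100,1.385)\times10^{-3}\ \mathrm s^{-1}$. Hence $\alpha_0\approx1.850\times10^{-3}\ \mathrm s^{-1}$ and $\lambda_*=2.1\times10^{-3}\ \mathrm s^{-1}$. Table 1 compares this system with two of the systems $\Sigma_\varepsilon$. The entries are rounded values of the formulas and bounds in Section 4.

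**Table 1.** Window factors.

| System | $\max_ib_i/\min_ib_i$ | $\rho_{\rm bal}$ | $\rho_{\rm lin}$ | $\rho_{\rm cau}$ |
|---|---|---|---|---|
| Liu et al. (2020) | 1.81 | 1.232 | 1.195 to 1.232 | 1.195 |
| $\Sigma_{0.1}$ | 81 | 2.600 | 2.094 to 2.600 | 1.889 |
| $\Sigma_{0.01}$ | 9801 | 2.960 | 2.566 to 2.618 | 1.990 |

For the first system, balancing needs a window 23.2% wider than the one that suffices with foresight. The law (10) reduces this margin to 19.5%, and no causal law can reduce it further. The other two systems have very unequal friction rates. For them, (10) is strictly better than every linear causal law.

## 6. Conclusion

For a FESMS with unequal viscous friction and no power limits, we have found the exact window factors of balanced dispatch and of optimal causal dispatch. They are governed by the mean and by a weighted median of the friction rates. Their worst cases are $3$ and $2$, and the worst case for linear causal dispatch is $(3+\sqrt5)/2$. Thus a causal law can improve the worst-case window of the common SOE trajectory by nearly $3/2$ on some systems, and by $3/2$ on none. The value of $\rho_{\rm lin}$ for an individual system, and the effect of power limits, are not determined here.

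## References

Angeli, D., Dong, Z., and Strbac, G. (2022). On optimal coordinated dispatch for heterogeneous storage fleets with partial availability. arXiv:2203.08659.

Cao, Q., Song, Y. D., Guerrero, J. M., and Tian, S. (2016). Coordinated control for flywheel energy storage matrix systems for wind farm based on charging/discharging ratio consensus algorithms. *IEEE Transactions on Smart Grid*, 7(3):1259–1267.

Elsaadany, M., and Almassalkhi, M. R. (2026). Making aggregations reliable: Realizability guarantees for battery fleets with heterogeneous power and energy limits. arXiv:2606.01562.

Evans, M. P., Tindemans, S., and Angeli, D. (2018). Minimising unserved energy using heterogeneous storage units. arXiv:1807.09044.

Hao, H., Sanandaji, B. M., Poolla, K., and Vincent, T. L. (2015). Aggregate flexibility of thermostatically controlled loads. *IEEE Transactions on Power Systems*, 30(1):189–198.

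Li, S., Shetty, A., Poolla, K., and Varaiya, P. (2019). Optimal resource procurement and the price of causality. arXiv:1906.02907.

Liu, H., Gao, H., Guo, S., and Cai, H. (2020). Distributed dual objective control of a flywheel energy storage matrix system under jointly connected communication network. arXiv:2012.04950.

Liu, T., and Huang, J. (2019). Leader-following consensus with disturbance rejection for uncertain Euler–Lagrange systems over switching networks. *International Journal of Robust and Nonlinear Control*, 29:6638–6656.

Madjidian, D., Roozbehani, M., and Dahleh, M. A. (2016). Battery capacity of deferrable energy demand. arXiv:1610.01973.

Mukhi, K., and Abate, A. (2025). Aggregate flexibility of thermostatically controlled loads using generalized polymatroids. arXiv:2504.00484.

Sanandaji, B. M., Hao, H., Poolla, K., and Vincent, T. L. (2014). Improved battery models of an aggregation of thermostatically controlled loads for frequency regulation. *American Control Conference*. arXiv:1310.1693.

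Shamma, J. S., and Dahleh, M. A. (1991). Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization. *IEEE Transactions on Automatic Control*, 36(7):838–847.

Sleator, D. D., and Tarjan, R. E. (1985). Amortized efficiency of list update and paging rules. *Communications of the ACM*, 28(2):202–208.

Stoorvogel, A. A. (1995). Nonlinear $L_1$ optimal controllers for linear systems. *IEEE Transactions on Automatic Control*, 40(4):694–696.

Su, Y., and Huang, J. (2012). Cooperative output regulation with application to multi-agent consensus under switching network. *IEEE Transactions on Systems, Man, and Cybernetics, Part B*, 42(3):864–875.

Zhao, L., Zhang, W., Hao, H., and Kalsi, K. (2017). A geometric approach to aggregate flexibility modeling of thermostatically controlled loads. *IEEE Transactions on Power Systems*, 32(6):4721–4731.
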